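# Adversarially Robust PAC Learnability Depends on the Exponent of the Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attias and Hanneke proved that classes of finite fat-shattering dimension are robustly learnable under every $\ell_p$ loss, and properly so if they are convex. They asked whether different values of $p$ can be separated, and how much unlabeled data can help. We determine exactly which sets can occur as the set of exponents at which a class is learnable, for proper and improper learners, with and without knowledge of the input distribution.

For improper learners that know the input distribution, *every closed subset* of $[1,\infty)$ occurs. This holds for convex classes on the integers, with perturbations of size one. Quantitatively, a convex class of dimension at most $n$ can require no labels on a prescribed closed set of exponents and $\Omega(n/\epsilon)$ labels at every other exponent. For proper learners, exactly the closed initial intervals occur, and every threshold is attained in fat-shattering dimension one. Only for supervised improper learning is learnability independent of $p$.

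## 1 Introduction

In ordinary regression with bounded labels, the choice among the losses $|\hat y-y|^p$ affects rates but not what can be learned. Finite fat-shattering dimension at all scales is necessary and sufficient for every $p\in[1,\infty)$. This is so whether or not the learner is proper, and whether or not it has unlabeled data ([1, 2]; see Remark B.2). We show that this changes once an adversary may perturb the test input.

Robust learning of binary classes is now well understood. VC classes are learnable, though sometimes only improperly [14]. Learnability has a combinatorial characterization [15], and the optimal VC rates were recently attained [10, 13].

For real-valued classes, Attias and Hanneke [4] proved that finite fat-shattering dimension suffices against any adversary, and that adding convexity gives a proper learner. Their assumptions are the same for all $p$. They left open whether there is a gap between different exponents, which conditions are necessary, and what unlabeled examples contribute. We approach these through one question: *for a fixed class and adversary, at which exponents can learning be possible?*

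Let $\mathcal H\subseteq[0,1]^{\mathcal X}$, and let $\mathcal U(x)\ni x$ be the set of allowed perturbations of $x$. The learner must compete with the best member of $\mathcal H$ in the robust error

$$\mathrm{Err}_p(f;\mathcal D)=\mathbb E_{(x,y)\sim\mathcal D}\Big[\sup_{z\in\mathcal U(x)}|f(z)-y|^p\Big].$$

We consider four models. The learner is proper or improper, and it is either supervised or also given the marginal distribution of $x$. In each model, the *spectrum* of $(\mathcal H,\mathcal U)$ is the set of $p\in[1,\infty)$ at which learning is possible.

**Main results.**

**Theorem 1.1.** *The sets that occur as spectra are exactly the following.*

| | Supervised | Marginal given |
|---|---|---|
| **Improper** | $\emptyset$ and $[1,\infty)$ | all closed subsets of $[1,\infty)$ |
| **Proper** | $\emptyset$, $[1,\infty)$, and $[1,p_0]$ for $p_0\ge1$ | $\emptyset$, $[1,\infty)$, and $[1,p_0]$ for $p_0\ge1$ |

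- Section 3 constructs convex classes whose label complexities at different exponents are prescribed independently. For example, the squared loss may need no labels while every other exponent needs $\Omega(n/\epsilon)$.
- Section 4 treats supervised learning. It includes a class of fat-shattering dimension at most one that is properly learnable exactly when $p\le p_0$.
- Section 5 shows that proper learnability passes from larger to smaller exponents even when the marginal is given.

This limits how far the results of [4] can be strengthened. In three of the four models, no condition on $(\mathcal H,\mathcal U)$ that is independent of $p$ can be both necessary and sufficient.

**Technical contributions and related work.** To our knowledge, no earlier work exhibits a class whose robust learnability changes with $p$.

The closest result on unlabeled data is that of Attias, Hanneke and Mansour [5] for binary classes. They show that unlabeled data can save arbitrarily many labels in the realizable case. Reaching the optimal agnostic error, however, still takes a number of labels proportional to the robust shattering dimension. Our classes are shattered in the analogous real-valued sense, yet need no labels at the chosen exponents. For the limited worst-case value of the marginal without an adversary, see [3, 7]. Raman, Subedi and Tewari [16] study how proper robust learnability changes when the supremum over perturbations is relaxed, whereas we keep the supremum and vary the exponent.

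*The examples.* Our main construction starts from the overlapping perturbation sets of [5, 14]. A predictor that loses to a competitor on one of two such sets gains on the other, whatever the labels are. We add a third point that caps this gain. The resulting balance of gains and losses is governed by a strictly convex function of $p$, whose minimum we can place anywhere. The example for proper learning adds two hypotheses to a construction in the style of [14].

*The restrictions.* The supervised reduction uses the idea from [4] of matching a competitor's loss point by point. We combine it with Blackwell's quadratic potential [9] and the enumerate-and-validate approach of [11]. With a known marginal, this reduction fails, since reweighting changes the marginal. We start instead from finite covers, in the spirit of [8, 11]. We show that label noise can imitate a small change of the marginal, and then build large changes from small ones using Riesz products.

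## 2 Problem Setup and Preliminaries

Classes are nonempty, and labels and predictions lie in $[0,1]$. All our examples have countable domains. In the general statements we adopt the measurability conventions of [4]. Write

$$\ell_p(f;x,y)=\sup_{z\in\mathcal U(x)}|f(z)-y|^p.$$

A predictor $f$ is *$\epsilon$-optimal* for $\mathcal D$ if $\mathrm{Err}_p(f;\mathcal D)\le\inf_{h\in\mathcal H}\mathrm{Err}_p(h;\mathcal D)+\epsilon$.

**Learning models.** Learners may be randomized, and they know $\mathcal H,\mathcal U,p,\epsilon,\delta$.

**Definition 2.1 (Robust regression [4]).** The class is *learnable at $p$* if for all $\epsilon,\delta\in(0,1)$ there are a finite $m$ and a learner with the following guarantee. For every $\mathcal D$, given $m$ i.i.d. examples from $\mathcal D$, it returns an $\epsilon$-optimal predictor with probability at least $1-\delta$.

**Definition 2.2 (Robust regression given the marginal).** In this model the learner also receives the marginal $\mu$ of $\mathcal D$ on $\mathcal X$. The least sufficient $m$ is the *label complexity* $\Lambda_p(\epsilon,\delta)$.

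A learner that knows $\mu$ can sample from it, so lower bounds on $\Lambda_p$ hold for any amount of unlabeled data. In either model, a learner is *proper* if its output always lies in $\mathcal H$.

**Complexity measures.** Points $x_1,\dots,x_n$ are $\gamma$-shattered if there are $r_1,\dots,r_n$ such that every $\chi\in\{\pm1\}^n$ has some $h\in\mathcal H$ with $\chi_i(h(x_i)-r_i)\ge\gamma$ for all $i$. The supremum of such $n$ is $\mathrm{fat}(\mathcal H,\gamma)$. A subset of an $n$-dimensional affine space of functions has fat-shattering dimension at most $n$ at every scale [2].

**Notation.** The *range* of $f$ at $x$ is the smallest closed interval containing $f(\mathcal U(x))$. We write $a_+=\max\{a,0\}$. Neighborhoods of exponents are taken relative to $[1,\infty)$.

*Validation* means minimizing the empirical robust error over a finite list, on fresh examples. By Hoeffding's inequality, $O(\epsilon^{-2}\log(2K/\delta))$ examples find the best of $K$ predictors up to $\epsilon$, with probability at least $1-\delta$.

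## 3 Robust Regression with Unlabeled Data

In this section we show that the number of labels needed can depend on $p$ in an essentially arbitrary way.

**Theorem 3.1.** *Let $\mathcal X=\mathbb Z$ and $\mathcal U(x)=\{x-1,x,x+1\}$. There are numbers $c(p,r)>0$, for $p\ge1$ and $r>0$, with the following property. Let $d:[1,\infty)\to\{0,1,\dots,\infty\}$ be any function, with supremum $d_{\max}$. Then there is a convex class $\mathcal H$, with $\mathrm{fat}(\mathcal H,\gamma)\le d_{\max}$ for all $\gamma$, such that the following hold for every $p$.*

*(a) For all $r>0$ and $\epsilon,\delta\le c(p,r)$,*
$$\Lambda_p(\epsilon,\delta)\ \ge\ \frac{c(p,r)}{\epsilon}\,\min_{|q-p|<r}d(q).$$

*(b) If $d(p)=0$, then $\Lambda_p(\epsilon,\delta)=0$. In general,*
$$\Lambda_p(\epsilon,\delta)=O\Big(\frac{d(p)\log(2p/\epsilon)+\log(2/\delta)}{\epsilon^2}\Big).$$

*(c) If $d_{\max}<\infty$, the marginal in (b) can be replaced by $O\big((d_{\max}\log(2p/\epsilon)+\log(2/\delta))/\epsilon^2\big)$ unlabeled examples.*

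Taking $d=0$ on a closed set and $d=n$ elsewhere gives the following.

**Corollary 3.2.** *Let $P\subseteq[1,\infty)$ be closed and let $1\le n\le\infty$. There is a convex class of fat-shattering dimension at most $n$ that needs no labels at any $p\in P$. At each $p\notin P$ it needs at least $c\,n/\epsilon$ labels when $\epsilon,\delta\le c$, where $c>0$ depends only on $p$ and $P$. For $n=\infty$, its spectrum given the marginal is $P$.*

**Remark 3.3.** Fix distinct exponents $p_1,\dots,p_k$, and let $d$ equal $n_i$ near $p_i$. At a fixed small accuracy and confidence, the label complexity at $p_i$ is then $\Theta(n_i)$, for any choice of $n_1,\dots,n_k$. So the label complexity at one exponent gives no bound at any other, even for finite-dimensional convex classes.

**Proof overview and algorithm outline.** Appendix B contains the full proof.

1. The domain is divided into blocks, and a hypothesis has one parameter on each block. Two points of a block share a perturbation, and the learner's only real decision is the value $t$ to predict there.

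2. If $t$ is too high for a competitor, the learner loses at most $A(t)$ at the first point and gains at least $S_3$ at the second. If $t$ is too low, it loses at most $B(t)$ at the second and gains at least $S_1$ at the first. These bounds hold for all labels.

3. When $A(t)B(t)\le S_1S_3$ throughout, the masses of the two points determine a $t$ that is no worse than any competitor. When the inequality clearly fails, there is a marginal under which the right $t$ depends on the labels.

4. The ratio of the two sides is approximately a multiple of $\int_{3/8}^{1/2}(Cw)^{p-1}dw$. We tune the multiple and $C$ so that the ratio drops below one only near a chosen exponent.

5. The learner uses the marginal on the blocks that are easy at $p$. It validates over the at most $d(p)$ parameters that govern the other blocks.

## 4 Supervised Robust Regression

Without unlabeled data, learnability transfers between exponents.

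**Theorem 4.1.** *Let $p,q\in[1,\infty)$, and let $\mathcal H$ and $\mathcal U$ be arbitrary.*

*(a) If $\mathcal H$ is learnable at $p$, then it is learnable at $q$.*

*(b) If $\mathcal H$ is properly learnable at $p$, and either $q\le p$ or $\mathcal H$ is convex, then it is properly learnable at $q$.*

Without convexity, the condition $q\le p$ cannot be relaxed at any exponent.

**Theorem 4.2.** *For every $p_0\ge1$ there is a pair $(\mathcal H,\mathcal U)$, with $\mathrm{fat}(\mathcal H,\gamma)\le1$ for all $\gamma$, such that:*

- *for $p\le p_0$, the class is properly learnable from $O(\epsilon^{-2}\log(2/\delta))$ examples;*
- *for $p>p_0$, it is not properly learnable, even given the marginal.*

**Proof overview and algorithm outline.** Both proofs appear in Appendix C.

The reduction runs the $\ell_p$ learner on all subsequences of a fixed length in each of $T$ batches. One subsequence per batch is distributed as a sample from a suitable reweighting of $\mathcal D$. This yields $T$ predictors whose mean $\ell_p$ loss barely exceeds the competitor's at most points. Their average is good at every exponent. If $q\le p$, one of them is already good at $q$, by concavity.

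In the example, a fair mixture of two special hypotheses dominates the rest of the class exactly when $p\le p_0$. Above $p_0$, a proper learner must identify one hypothesis among arbitrarily many.

## 5 Proper Learning Given the Marginal

Knowing the marginal does not free proper learners from the monotonicity of Theorem 4.1(b).

**Theorem 5.1.** *If $\mathcal H$ is properly learnable at $p$ given the marginal, then the same holds at every $q\in[1,p]$.*

The main step shows that, for $p>1$, a proper learner needs to know the marginal only up to a bounded density. Let $Y\subset[0,1]$ be a finite set containing $0,\frac12,1$. For a marginal $\mu$, write

$$\langle u,v\rangle=\mathbb E_{x\sim\mu,\ y\sim\mathrm{Unif}(Y)}[u(x,y)v(x,y)],\qquad \ell_h=\ell_p(h;\cdot,\cdot),\qquad \mathrm{opt}(w)=\inf_{h\in\mathcal H}\langle w,\ell_h\rangle .$$

**Proposition 5.2.** *Let $p>1$, and suppose that $\mathcal H$ is properly learnable at $p$ given the marginal. For every $Y$ and $\epsilon>0$ there is $K$ such that every $\mu$ has a list $\mathcal F\subseteq\mathcal H$ of size at most $K$ with*
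$$\min_{f\in\mathcal F}\langle w,\ell_f\rangle\le\mathrm{opt}(w)+\epsilon\qquad\text{for all }w:\mathcal X\times Y\to[0,1].$$

**Proof overview.** Appendix D gives the details.

1. Learnability supplies such a list for the weights that leave the marginal unchanged.

2. For $p>1$, two robust losses that differ at $x$ must differ in a way that depends on $y$. This extends the conclusion to small changes of the marginal. As a result, most members of a large, nearly orthogonal family of small changes hardly lower $\mathrm{opt}$.

3. To make a large change, we apply many independent small ones, increase a much smaller number of these, and repeat. At every step, the change being increased is one of many exchangeable ones.

4. If no short list existed, Ramsey's theorem would give a nearly orthogonal family of large changes that does lower $\mathrm{opt}$.

**Proof of Theorem 1.1.** Every spectrum is closed, by Lemma A.1. Theorems 4.1 and 5.1 give the other restrictions. Corollary 3.2 and Theorem 4.2 realize the nontrivial entries. In every model, a singleton class realizes $[1,\infty)$, and Remark B.2 realizes $\emptyset$. ∎

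## 6 Discussion

We classified how robust learnability depends on a finite exponent in four models. Several quantitative questions remain.

(i) The bounds in Theorem 3.1 agree in the dimension, but differ by a factor of about $1/\epsilon$. Which rates in $\epsilon$ can be prescribed at different exponents?

(ii) The proof of Proposition 5.2 gives an enormous $K$. Does Theorem 5.1 hold with polynomial overhead in the number of labels?

(iii) Our classes were built for the purpose. Does a standard class, such as a family of neural networks, benefit from unlabeled data at some exponents but not at others?

## Appendix A. Auxiliary Results

**Lemma A.1.** *In each of the four models, the spectrum is closed.*

*Proof.* For $a\in(0,1]$ and $p\ge1$ we have $|\partial_pa^p|\le a|\ln a|\le1/e$. Hence $|\ell_p-\ell_q|\le|p-q|/e$. An $\epsilon/2$-optimal predictor at $q$ is therefore $\epsilon$-optimal at $p$ whenever $|p-q|\le\epsilon/2$. ∎

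**Lemma A.2.** *Let $h$ and $f$ have ranges $[a,b]$ and $[a',b']$ at $x$, and put $\Delta(y)=\ell_p(f;x,y)-\ell_p(h;x,y)$.*

*(i) Let $M=\max\{|b^p-b'^p|,\ |(1-a)^p-(1-a')^p|\}$. Then $|\Delta(y)|\le\max\{y,1-y\}^{p-1}M$ for all $y$, and $\max\{|\Delta(0)|,|\Delta(1)|\}=M$.*

*(ii) If $[a',b']\subseteq[a+s,b-s]$ and $0\le s\le r\le(b-a)/2$, then $\Delta(y)\le(r-s)^p-r^p$ for all $y$.*

*Proof.* (i) The loss of $h$ is $\max\{(b-y)_+^p,(y-a)_+^p\}$. For $w\in[0,1]$ we have $(w-y)_+\le\max\{y,1-y\}\,w$. So the derivative of $w\mapsto(w-y)_+^p$ is at most $\max\{y,1-y\}^{p-1}$ times that of $w^p$. Integrate between $b$ and $b'$, and argue symmetrically for the lower endpoints. At $y=0$ and $y=1$, the losses of $h$ are $b^p$ and $(1-a)^p$, and likewise for $f$.

(ii) We have $\ell_1(h;x,y)\ge r$ and $\ell_1(f;x,y)\le\ell_1(h;x,y)-s$. The function $w^p-(w-s)^p$ is nondecreasing for $w\ge s$. ∎

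We also use the following standard consequence of symmetrization and contraction.

**Lemma A.3 ([6, 12]).** *Let $\xi,\xi_1,\dots,\xi_K$ be i.i.d. vectors of norm at most $a$ in a Hilbert space, and let $\phi:\mathbb R\to\mathbb R$ be $L$-Lipschitz. Then*
$$\mathbb E\sup_{\|w\|\le b}\Big(\mathbb E\,\phi(\langle w,\xi\rangle)-\frac1K\sum_{i=1}^K\phi(\langle w,\xi_i\rangle)\Big)\le\frac{2Lab}{\sqrt K}.$$

## Appendix B. Proofs for Section 3: Robust Regression with Unlabeled Data

### B.1 One block

Put $\tau=1/8$. A block has parameters $R\in(7/32,7/24)$, $\kappa>0$ and $\sigma\in(0,1/32)$, where $\sigma$ is small enough that $s:=\kappa\sigma^2\le\sigma/2$. For $\theta\in[0,1]$, let

$$u=2R-s,\qquad a_\theta=\theta(\tau+\sigma),\qquad b_\theta=(1-\theta)(\tau-\sigma)+\theta .$$

Then $a_\theta\le b_\theta$ and $\tau+\sigma<u$. Define hypotheses $h_\theta$, and predictors $f_t$ for $t\in[\tau-\sigma,\tau+\sigma]$, as follows.

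| $x$ | $0$ | $1$ | $2$ | $3$ | $4,5,6$ | other $x$ |
|---|---|---|---|---|---|---|
| $h_\theta$ | $b_\theta$ | $0$ | $a_\theta$ | $2R$ | $u$ | $x\bmod2$ |
| $f_t$ | $t$ | $t$ | $t$ | $u$ | $u$ | $x\bmod2$ |

At $x=1,3,5$, the ranges of $h_\theta$ are $[0,b_\theta]$, $[a_\theta,2R]$ and $\{u\}$. Those of $f_t$ are $\{t\}$, $[t,u]$ and $\{u\}$.

At every $x\notin\{1,3\}$, the range of $f_t$ is contained in that of $h_\theta$, so its loss is no larger. Indeed, $h_\theta$ has range $[0,1]$ at $x=-1$ and $x=0$, range $[0,2R]$ at $x=2$, and range $[u,2R]$ at $x=4$. At the remaining points the two functions agree on $\mathcal U(x)$.

Call the block **easy at $p$** if for all $\mu_1,\mu_3\ge0$ there is a $t$ with the following property. For every $\theta$, there are $c_1,c_3\in[-1,\min\{1,2p\sigma\}]$ such that

$$\mu_1c_1+\mu_3c_3\le0,\qquad \ell_p(f_t;x,y)-\ell_p(h_\theta;x,y)\le c_x\quad\text{for }x\in\{1,3\},\ y\in[0,1].\tag{1}$$

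Call it **hard at $p$** if there are $c\in(0,1]$, probabilities $\pi_0+\pi_1=1$, and distributions $\mathcal D_0,\mathcal D_1$ with the same marginal supported on $\{1,3,5\}$, such that every predictor $f$ satisfies

$$\sum_{\theta\in\{0,1\}}\pi_\theta\big(\mathrm{Err}_p(f;\mathcal D_\theta)-\mathrm{Err}_p(h_\theta;\mathcal D_\theta)\big)\ge c.\tag{2}$$

**Lemma B.1.** *Let $O$ be a bounded open neighborhood of $p_0\ge1$. There are $R$, $\kappa$ and an open $W$ with $p_0\in W\subseteq O$ such that, for all sufficiently small $\sigma$, the block is hard at every $p\in W$ and easy at every $p\notin O$.*

*Proof.* Write

$$A(t)=t^p-(\tau-\sigma)^p,\qquad B(t)=(1-t)^p-(1-\tau-\sigma)^p,\qquad Q=(1/2)^p-(3/8)^p,$$

$$G(p)=\frac Qp\Big(\frac R{\tau(1-\tau)}\Big)^{p-1}=\int_{3/8}^{1/2}\Big(\frac{64Rw}7\Big)^{p-1}dw .$$

**Choosing the parameters.** The function $G$ is strictly convex. The derivative $G'(p_0)$ is continuous in $R$, negative at $R=7/32$, and positive at $R=7/24$. Choose $R$ with $G'(p_0)=0$. Then $G(p_0)<\inf_{p\notin O}G(p)$, so we can choose $\kappa$ with

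$$\kappa G(p_0)<1<\kappa\inf_{p\notin O}G(p).$$

Take $W$ with $\sup_{W}\kappa G<1$. As $p\to\infty$, we have $(\kappa G(p))^{1/p}\to32R/7>1$. By continuity and compactness,

$$\inf_{p\notin O}(\kappa G(p))^{1/p}>1.\tag{3}$$

**The block is easy outside $O$.** Put

$$\lambda=1-16\sigma,\qquad S_1=\lambda^pQ,\qquad S_3=ps(R-\sigma)^{p-1}.$$

For given $t$ and $\theta$, there are three cases.

- *$b_\theta<t$.* Then $\theta<3\sigma$, so $a_\theta<\sigma$. At $x=1$, enlarge the range of $f_t$ to $[0,t]$ and apply Lemma A.2(i). At $x=3$, we have $[t,u]\subseteq[a_\theta+s,2R-s]$, so Lemma A.2(ii) applies with $r=R-\sigma/2$. We may take $(c_1,c_3)=(A(t),-S_3)$.

- *$a_\theta>t$.* Then $b_\theta\ge\theta>\lambda$. At $x=1$, we have $t\in[\lambda/8,b_\theta-\lambda/8]$, so Lemma A.2(ii) applies with $r=\lambda/2$ and with $\lambda/8$ in place of $s$. At $x=3$, enlarge the range of $f_t$ to $[t,2R]$ and apply Lemma A.2(i). We may take $(c_1,c_3)=(-S_1,B(t))$.

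- *$a_\theta\le t\le b_\theta$.* Both ranges of $f_t$ lie inside those of $h_\theta$, and we take $c_1=c_3=0$.

Since $(t-\tau+\sigma)(\tau+\sigma-t)\le\sigma^2$, the mean value theorem gives

$$A(t)B(t)\le p^2\sigma^2[(\tau+\sigma)(1-\tau+\sigma)]^{p-1}.$$

The ratio of $S_1S_3$ to this bound is at least $\kappa G(p)\,\xi_\sigma^p$, where

$$\xi_\sigma=\lambda\cdot\frac{(R-\sigma)\,\tau(1-\tau)}{R\,(\tau+\sigma)(1-\tau+\sigma)}\ \longrightarrow\ 1\qquad\text{as }\sigma\to0.$$

By (3), for small $\sigma$ we have $A(t)B(t)\le S_1S_3$ for all $p\notin O$ and all $t\in[\tau-\sigma,\tau+\sigma]$.

Given $\mu_1,\mu_3$, take the largest $t$ in this interval with $\mu_1A(t)\le\mu_3S_3$. It exists because $A(\tau-\sigma)=0$. If $t=\tau+\sigma$, then $B(t)=0$. Otherwise $\mu_1A(t)=\mu_3S_3$, and so

$$\mu_3B(t)=\mu_1A(t)B(t)/S_3\le\mu_1S_1 .$$

Thus (1) holds in all three cases.

**The block is hard in $W$.** Put $S'=R^p-(R-s)^p\le psR^{p-1}$. For small $\sigma$ and all $p\in W$,

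$$\frac{QS'}{A(\tau)B(\tau)}\le\kappa G(p)\Big(\frac{\tau(1-\tau)}{(\tau-\sigma)(1-\tau-\sigma)}\Big)^{p-1}<1 .$$

Fix $p\in W$. We can therefore choose positive masses $\mu_1+\mu_3+\mu_5=1$ with

$$\frac Q{B(\tau)}<\frac{\mu_3}{\mu_1}<\frac{A(\tau)}{S'},\qquad \mu_5(1-u)^{p-1}=\mu_3(u-R)^{p-1}.\tag{4}$$

Label the points $1,3,5$ by $(0,R,1)$ in $\mathcal D_0$, and by $(\frac12,1,u)$ in $\mathcal D_1$. Let $f$ be any predictor, and put $t=f(2)$ and $w=f(4)$, now arbitrary in $[0,1]$.

Under $\mathcal D_0$, the error of $f$ is at least

$$\mu_1t^p+\mu_3|w-R|^p+\mu_5(1-w)^p.$$

This is convex in $w$, and by (4) it is minimized at $w=u$. The error of $h_0$ is $\mu_1(\tau-\sigma)^p+\mu_3R^p+\mu_5(1-u)^p$. So the difference is at least

$$E_0(t)=\mu_1A(t)-\mu_3S'.$$

Under $\mathcal D_1$, the error of $h_1$ is $\mu_12^{-p}+\mu_3(1-\tau-\sigma)^p$. Using the perturbation $2$ at both $x=1$ and $x=3$, the difference is at least

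$$E_1(t)=\mu_3B(t)+\mu_1\big(|\tfrac12-t|^p-2^{-p}\big).$$

Both functions are convex on $[0,1]$, and both are positive at $\tau$ by (4). Since $E_0'(\tau)>0>E_1'(\tau)$, we can choose $\pi$ with $\pi_0E_0'(\tau)+\pi_1E_1'(\tau)=0$. Then $\pi_0E_0+\pi_1E_1$ is minimized at $\tau$, where it is positive. This proves (2). ∎

### B.2 Proof of Theorem 3.1

**The class.** For each integer $n\ge1$, apply Lemma B.1 at every $p_0$, with $O=\{p:|p-p_0|<1/n\}$. Keep countably many of the resulting sets $W$ that cover $[1,\infty)$. Enumerate the blocks kept, over all $n$, as types $k=1,2,\dots$, with sets $W_k\subseteq O_k$. Choose $\sigma_k\le2^{-k}$ small enough for the lemma. None of these choices depends on $d$.

Let $d_k=\min_{q\in O_k}d(q)$. For each $k$ and each positive integer $j\le d_k$, place a block of type $k$ at its own multiple of $10$, and give it the parameter $\theta_j$. At all other points use the value $x\bmod2$. This defines $h_\theta$ for $\theta\in[0,1]^{d_{\max}}$.

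Let $\mathcal H$ be the set of these functions. The map $\theta\mapsto h_\theta$ is affine, which gives convexity and the bound on the fat-shattering dimension.

**Lower bound.** Given $p$ and $r$, the cover for any $n\ge2/r$ contains a type $k$ with $p\in W_k$ and $O_k\subseteq(p-r,p+r)$. Let $c,\pi,\mathcal D_0,\mathcal D_1$ be as in (2) for this type. Let $N$ be any positive integer with $N\le\min_{|q-p|<r}d(q)$. Then $N\le d_k$, so there are $N$ blocks of type $k$ with separate parameters.

Let $\epsilon,\delta\le c^2/16$, and put $\alpha=4\epsilon/c\le1$. Draw $\theta_1,\dots,\theta_N$ independently from $\pi$, and set any other parameters to zero. Generate each example as follows.

- With probability $\alpha$, choose $j\le N$ uniformly and sample from the copy of $\mathcal D_{\theta_j}$ on block $j$. We say that block $j$ is *visited*.
- Otherwise, output point $5$ of the first block with label $u$. Every member of $\mathcal H$ has zero loss on this example.

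The marginal does not depend on $\theta$.

Suppose a learner returns $f$ from $m$ labeled examples. Let $Z_j\in[-1,1]$ be the error of $f$ minus that of $h_\theta$, under the copy of $\mathcal D_{\theta_j}$ on block $j$. Put $Z=\frac1N\sum_jZ_j$. The excess error of $f$ is at least $\alpha Z$.

Block $j$ is visited with probability at most $\alpha m/N$. Conditioned on no visit, $\theta_j$ has law $\pi$ and is independent of $f$. By (2),

$$\mathbb EZ\ge c-2\alpha m/N .$$

If $m\le c^2N/(16\epsilon)$, then $\mathbb EZ\ge c/2$, and hence $\Pr(Z>c/4)\ge c/4>\delta$. So for some fixed $\theta$, the excess error exceeds $\alpha c/4=\epsilon$ with probability greater than $\delta$. This proves (a) with $c(p,r)=c^2/16$.

**Upper bounds.** Assume $d(p)<\infty$, and let $\hat\mu$ be the marginal or its empirical estimate. On each block whose type has $p\notin O_k$, choose $t$ as in (1), using the $\hat\mu$-masses of its points $1$ and $3$. Let $g_\theta$ be $h_\theta$ with each such block replaced by its $f_t$.

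All other types have $d_k\le d(p)$. Hence $g_\theta$ depends only on $\theta_1,\dots,\theta_{d(p)}$.

If $\hat\mu=\mu$, summing (1) over the blocks gives $\mathrm{Err}_p(g_\theta;\mathcal D)\le\mathrm{Err}_p(h_\theta;\mathcal D)$ for all $\theta$.

For an empirical $\hat\mu$, let $K=\lceil\log_2(16p/\epsilon)\rceil$. Let $I$ consist of the points $1$ and $3$ of all blocks of type at most $K$, so that $|I|\le2Kd_{\max}$. Using $c_x\le2p\sigma_k$ for the later types, we get for all $\theta$

$$\mathrm{Err}_p(g_\theta;\mathcal D)-\mathrm{Err}_p(h_\theta;\mathcal D)\le\sum_{x\in I}|\mu(x)-\hat\mu(x)|+2p\,2^{-K}.$$

Apply Hoeffding's inequality with a union bound over the $2^{|I|}$ sign patterns. With the sample size in (c), the right side is at most $\epsilon/4$ with probability at least $1-\delta/2$.

If $d(p)=0$, there is only one $g_\theta$, and the learner returns it without using labels. Otherwise, note that $\theta\mapsto g_\theta$ is $1$-Lipschitz in the supremum norms. Rounding $\theta$ to a grid of mesh $\epsilon/(4p)$ therefore costs at most $\epsilon/4$. Validating over this grid to accuracy $\epsilon/2$, with failure probability $\delta/2$, proves (b) and (c). ∎

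**Remark B.2 (No adversary).** Let $\mathcal U(x)=\{x\}$. If the fat-shattering dimension is finite at all scales, empirical risk minimization succeeds at every $p$ [1, 2].

Otherwise, for some $\gamma$ there are arbitrarily large $\gamma$-shattered sets, with witnesses $r_j$. Use the uniform marginal on such a set, and label each point by $0$ or $1$. Against the hypothesis realizing the labeling, a prediction $t$ at point $j$ has excess loss at least $t^p-(r_j-\gamma)^p$ or $(1-t)^p-(1-r_j-\gamma)^p$, respectively. These functions are convex, are at least $\gamma^p$ at $r_j$, and have slopes of opposite signs there. So each point satisfies (2) with $c=\gamma^p$, and the lower bound argument with $\alpha=1$ shows that all four spectra are empty.

## Appendix C. Proofs for Section 4: Supervised Robust Regression

### C.1 Proof of Theorem 4.1

Fix $\epsilon,\delta$ and $\mathcal D$, and let $h\in\mathcal H$ be $\epsilon/3$-optimal at $q$. Let $T$ be a large integer, depending only on $p,q,\epsilon$. Let $\mathcal A$ be an $\ell_p$ learner with accuracy $1/T$ and failure probability $\delta/(4T)$, using $m$ examples.

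Draw $T$ batches of $\lceil8T(m+\ln(4T/\delta))\rceil$ examples each. Let $\mathcal F_t$ be the set of outputs of $\mathcal A$ on all length-$m$ subsequences of batch $t$.

**Matching the competitor.** For the analysis, we select $f_t\in\mathcal F_t$ recursively. Write

$$\Delta_t=\ell_p(f_t;\cdot)-\ell_p(h;\cdot),\qquad Z_t=\sum_{i\le t}\Delta_i,\qquad w_t=1+(Z_{t-1})_+\in[1,T].$$

Condition on the earlier rounds, and keep each example $(x,y)$ of batch $t$ with probability $w_t(x,y)/T$. By Chernoff's bound, at least $m$ examples are kept, except with probability $\delta/(4T)$. The first $m$ kept examples are i.i.d. from the distribution proportional to $w_t\mathcal D$. Let $f_t$ be the output of $\mathcal A$ on them.

With probability at least $1-\delta/2$, all rounds succeed, and

$$\mathbb E_{\mathcal D}[w_t\Delta_t]\le\mathbb E_{\mathcal D}[w_t]/T\le1\qquad\text{for all }t.$$

Then $\mathbb E_{\mathcal D}[(Z_{t-1})_+\Delta_t]\le2$. Since $(z+\Delta)_+^2\le(z_++\Delta)^2$, the quantity $\mathbb E_{\mathcal D}(Z_t)_+^2$ grows by at most $5$ per round. Writing $\bar\ell=\frac1T\sum_t\ell_p(f_t;\cdot)$, we obtain

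$$\mathbb E_{\mathcal D}\big(\bar\ell-\ell_p(h;\cdot)\big)_+\le\sqrt{5/T}.$$

**Changing the exponent.** On $[0,1]$, the map $a\mapsto a^{q/p}$ is $(q/p)$-Lipschitz if $q\ge p$. It is concave and subadditive if $q\le p$. In both cases, for large $T$,

$$\mathbb E_{\mathcal D}\,\bar\ell^{\,q/p}\le\mathrm{Err}_q(h;\mathcal D)+\epsilon/3 .$$

The average $\bar f=\frac1T\sum_tf_t$ satisfies $\ell_p(\bar f;\cdot)\le\bar\ell$, so $\ell_q(\bar f;\cdot)\le\bar\ell^{\,q/p}$. Validate over all averages that use one member of each $\mathcal F_t$, to accuracy $\epsilon/3$ and with failure probability $\delta/2$. This proves (a) and the convex case of (b).

If $q\le p$, Jensen's inequality gives $\frac1T\sum_t\ell_q(f_t;\cdot)\le\bar\ell^{\,q/p}$. So some $f_t$ is $2\epsilon/3$-optimal at $q$, and validation over $\bigcup_t\mathcal F_t$ proves the rest of (b). ∎

### C.2 Proof of Theorem 4.2

**The class.** Let $\rho=2^{-1-1/p_0}$. The domain consists of points $s_i^\pm$, $z_v^\pm$ and $x_{i,B}$, where $i\in\{1,2\}$, $v\in\mathbb N$, and $B\subset\mathbb N$ is finite. Set

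$$\mathcal U(x_{i,B})=\{x_{i,B},s_i^+,s_i^-\}\cup\{z_v^+,z_v^-:v\notin B\},$$

and $\mathcal U(x)=\mathcal X$ at all other points. The class consists of $g_1$, $g_2$, and $h_v$ for $v\in\mathbb N$. All their values are $\frac12$, except

$$g_i(s_{3-i}^\pm)=\tfrac12\pm\tfrac12,\qquad h_v(s_1^\pm)=h_v(s_2^\pm)=\tfrac12\pm\rho,\qquad h_v(z_v^\pm)=\tfrac12\pm\tfrac12 .$$

At any point, any threshold has at most one hypothesis strictly above it or at most one strictly below it. Shattering two points requires two on each side, so $\mathrm{fat}(\mathcal H,\gamma)\le1$.

**The case $p\le p_0$.** At an example $(x_{i,B},y)$, put $w=|y-\frac12|$. By Minkowski's inequality, the mean of the losses of $g_1$ and $g_2$ is

$$\tfrac12w^p+\tfrac12\big(w+\tfrac12\big)^p\le\big(w+2^{-1-1/p}\big)^p\le(w+\rho)^p\le\ell_p(h_v;x_{i,B},y)$$

for every $v$. At all other points, every hypothesis has range $[0,1]$. Hence $g_1$ or $g_2$ is optimal for every distribution, and it suffices to validate over these two.

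**The case $p>p_0$.** Now $\gamma:=2^{-p-1}-\rho^p>0$. Let $\mathcal D_0$ choose $i$ and $B\subseteq\{1,\dots,N\}$ uniformly and output $(x_{i,B},\frac12)$. For $1\le v\le N$, let $\mathcal D_v$ be $\mathcal D_0$ conditioned on $v\in B$.

Under $\mathcal D_v$, the hypothesis $h_v$ has error $\rho^p$, and every other hypothesis has error at least $2^{-p-1}$. So $h_v$ is the only $\gamma/2$-optimal member of $\mathcal H$. Since $\mathcal D_v^m\le2^m\mathcal D_0^m$, a supervised learner with $m$ examples returns $h_v$ with probability at most $2^m/N$, on average over $v$. Letting $N\to\infty$ rules out supervised proper learning.

Suppose finally that proper learning were possible given the marginal. Since $p>1$, we may apply Proposition 5.2 with $Y=\{0,\frac12,1\}$, accuracy $\gamma/12$, and $\mu$ the marginal of $\mathcal D_0$. Each $\mathcal D_v$ has density at most $6$ with respect to $\mu\times\mathrm{Unif}(Y)$. The list must therefore contain all of $h_1,\dots,h_N$, which is impossible for $N>K$. ∎

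## Appendix D. Proofs for Section 5: Proper Learning Given the Marginal

We use the notation of Section 5. If $w$ is the density of $\mathcal D$ with respect to $\mu\times\mathrm{Unif}(Y)$, then $\langle w,\ell_h\rangle=\mathrm{Err}_p(h;\mathcal D)$. No constant below depends on $\mu$.

### D.1 Lists for a fixed marginal

**Lemma D.1.** *The class is properly learnable at $p$ given the marginal if and only if the following holds. For every $\alpha>0$ there is $K$ such that every $\mu$ has a list of at most $K$ members of $\mathcal H$ containing an $\alpha$-optimal hypothesis for each distribution with marginal $\mu$.*

*Proof.* Validation gives the "if" direction.

For the converse, round the labels to a grid $Y$ of mesh at most $\alpha/p$. This changes each loss by at most $\alpha$. A distribution with marginal $\mu$ and labels in $Y$ has density $w\le|Y|$ with respect to $\mu\times\mathrm{Unif}(Y)$.

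Take a proper learner with accuracy $\alpha$, failure probability $\frac12$ and sample size $m$. Let $\nu$ be the law of its output when it is given $\mu$ and a sample from $\mu\times\mathrm{Unif}(Y)$. Comparing the laws of the samples, for each such density $w$,

$$\nu\{f:\langle w,\ell_f\rangle-\mathrm{opt}(w)\le\alpha\}\ge\tfrac12|Y|^{-m}.$$

Let $\phi$ equal $1$ up to $\alpha$, equal $0$ from $2\alpha$ on, and be linear in between. Apply Lemma A.3 to the random vectors $(\ell_f,1)$ with $f\sim\nu$, and the functionals $(w,-\mathrm{opt}(w))$. Choose $K$ with

$$\frac{2\sqrt2\,(|Y|+1)}{\alpha\sqrt K}<\tfrac12|Y|^{-m}.$$

Then for some outcome of $K$ draws from $\nu$, all the empirical means are positive. This list contains a $2\alpha$-optimal hypothesis for every $w$, and hence a $4\alpha$-optimal one for the unrounded distribution. Rescale $\alpha$. ∎

In Sections D.2 to D.4, assume that $p>1$ and that $\mathcal H$ is properly learnable at $p$ given the marginal. Fix $Y$, and put $c_p=1-2^{1-p}>0$.

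### D.2 Small changes of the marginal

**Lemma D.2.** *For every $\alpha>0$ there is $K(\alpha)$ with the following property. Let $\eta>0$, and let $v$ be a bounded positive weight with $v(x,y)\ge\eta\sum_{y'}v(x,y')$ everywhere. Then there is $\mathcal F\subseteq\mathcal H$ of size at most $K(\alpha)$ such that*
$$\mathrm{opt}((1+u)v)\ \ge\ \mathrm{opt}(v)-3\alpha\langle v,1\rangle-\sum_{f\in\mathcal F}|\langle uv,\ell_f\rangle|$$
*for every bounded $u\ge-1$ that satisfies one of the following:*

*(a) $\sum_yu(x,y)v(x,y)=0$ for all $x$;*

*(b) $|u|\le\eta c_p/2$ everywhere.*

*Proof.* By homogeneity, assume $\langle v,1\rangle=1$. Then $v$ is the density of a distribution, whose marginal we call $\mu'$. Let $\mathcal F_0$ be the list of Lemma D.1 for $\mu'$ and $\alpha$.

In case (a), the density $(1+u)v$ also has marginal $\mu'$. So

$$\mathrm{opt}((1+u)v)\ge\min_{f\in\mathcal F_0}\langle(1+u)v,\ell_f\rangle-\alpha .$$

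Since $\langle v,\ell_f\rangle\ge\mathrm{opt}(v)$, the claim holds for any $\mathcal F\supseteq\mathcal F_0$.

For case (b), fix $h\in\mathcal H$. As $\mathcal D$ ranges over the distributions on $\mathcal X\times Y$ with marginal $\mu'$, the vectors $(\mathbb E_{\mathcal D}[\ell_f-\ell_h])_{f\in\mathcal F_0}$ form a convex set disjoint from $(\alpha,\infty)^{\mathcal F_0}$. By separation, some mixture $\ell_\lambda=\sum_{f\in\mathcal F_0}\lambda_f\ell_f$ has $\mathbb E_{\mathcal D}[\ell_\lambda-\ell_h]\le\alpha$ for all these $\mathcal D$. Round $\lambda$ to a fixed $\alpha$-net of the simplex in the $1$-norm, and call the result $\lambda(h)$. Then

$$\mathbb E_{\mu'}\max_{y\in Y}\big(\ell_{\lambda(h)}-\ell_h\big)\le2\alpha .$$

Write $e(h)=\langle v,\ell_h\rangle-\mathrm{opt}(v)$. Write $\mathrm{osc}$ for the maximum minus the minimum over $y\in Y$. Because $\mathcal F_0\subseteq\mathcal H$, we have $\langle v,\ell_{\lambda(h)}\rangle\ge\mathrm{opt}(v)$. Every label has conditional probability at least $\eta$, so

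$$-e(h)\le\langle v,\ell_{\lambda(h)}-\ell_h\rangle\le2\alpha-\eta\,\mathbb E_{\mu'}\,\mathrm{osc}\big(\ell_{\lambda(h)}-\ell_h\big).\tag{5}$$

Group the hypotheses by the value of $\lambda(\cdot)$. From each group, choose a representative whose value of $e$ is within $\alpha$ of the infimum over the group. Let $\mathcal F$ consist of $\mathcal F_0$ and these representatives. Its size is bounded in terms of $\alpha$.

Let $g$ represent the group of $h$. Lemma A.2(i), used at $y=0,\frac12,1$, gives

$$c_p\max_y|\ell_h-\ell_g|\le\mathrm{osc}(\ell_h-\ell_g).$$

Combining this with (5) for both $h$ and $g$,

$$\eta c_p\,\mathbb E_{\mu'}\max_y|\ell_h-\ell_g|\le2e(h)+5\alpha .$$

Under (b), it follows that $|\langle uv,\ell_h-\ell_g\rangle|\le e(h)+3\alpha$. Therefore

$$\langle(1+u)v,\ell_h\rangle=\mathrm{opt}(v)+e(h)+\langle uv,\ell_g\rangle+\langle uv,\ell_h-\ell_g\rangle\ \ge\ \mathrm{opt}(v)-3\alpha-|\langle uv,\ell_g\rangle| .$$

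Take the infimum over $h$. ∎

### D.3 Large changes of the marginal

Call a finitely supported random weight $w$, with mean $\bar w$, *$\zeta$-diffuse* if

$$\mathbb E|\langle w-\bar w,F\rangle|\le\zeta\|F\|_\infty\qquad\text{for every bounded }F.$$

**Lemma D.3.** *For all $\beta,\epsilon\in(0,1)$ there is $\zeta>0$ such that every $\zeta$-diffuse $w$ with values in $[\beta,1]$ satisfies $\mathbb E\,\mathrm{opt}(w)\ge\mathrm{opt}(\bar w)-2\epsilon$.*

*Proof.* Put $\eta=\beta/|Y|$ and $L=\lceil2/(\beta^2\eta c_p)\rceil$. We choose an integer $n$ below, and set $\zeta=\beta^{n+1}/(2n)$.

Let $w_1,\dots,w_n$ be independent copies of $w$. For $t\in\{0,\frac1L,\dots,1\}^n$, define

$$\rho_i(x)=\frac{\sum_yw_i(x,y)}{\sum_y\bar w(x,y)},\qquad r_i=1+t_i(\rho_i-1),\qquad v=\bar w\prod_{i=1}^nr_i,\qquad \Psi(t)=\mathbb E\,\mathrm{opt}(v).$$

The functions $\rho_i$ and $r_i$ depend only on $x$, take values in $[\beta,1/\beta]$, and have mean one at every $x$. So $v$ satisfies the hypothesis of Lemma D.2, and $\mathbb E\langle v,1\rangle\le1$.

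**Two moves.** Each of the following moves at coordinate $i$ replaces $v$ by $(1+u_i)v$.

- A *raise*, allowed when $t_i<1$, increases $t_i$ by $1/L$. Here $u_i=(\rho_i-1)/(Lr_i)$, which satisfies (b).
- A *swap*, allowed when $t_i=1$, replaces the factor $\rho_i\bar w$ by $w_i$. Here $u_i=w_i/(\rho_i\bar w)-1$, which satisfies (a).

In both cases $u_i$ is determined by $w_i$, and $|u_i|\le\beta^{-2}$.

**The cost of a move.** Suppose $t$ is constant on a set $I$ of $N$ coordinates, and consider the allowed move at each of them. For distinct $i,j\in I$,

$$\langle v,u_iu_j\rangle=\langle r_iu_i\bar w,F\rangle,\qquad F=u_j\prod_{k\ne i}r_k .$$

The function $F$ is independent of $w_i$, and $\|F\|_\infty\le\beta^{-n-1}$. The function $r_iu_i\bar w$ equals $(\rho_i-1)\bar w/L$ for a raise, and $(w_i-\bar w)-(\rho_i-1)\bar w$ for a swap. Moreover,

$$\langle(\rho_i-1)\bar w,F\rangle=\langle w_i-\bar w,\tilde F\rangle,\qquad \tilde F(x)=\frac{\sum_y\bar w(x,y)F(x,y)}{\sum_y\bar w(x,y)} .$$

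Diffuseness therefore gives

$$\mathbb E|\langle v,u_iu_j\rangle|\le2\zeta\beta^{-n-1}=\frac1n\le\frac1N.$$

The diagonal terms satisfy $\mathbb E\langle v,u_i^2\rangle\le\beta^{-4}$.

For any $f\in\mathcal H$, choose signs that remove the absolute values on the left below, and apply Cauchy–Schwarz with weight $v$:

$$\frac1N\sum_{i\in I}|\langle u_iv,\ell_f\rangle|\le\langle v,1\rangle^{1/2}\Big(\frac1{N^2}\sum_{i,j\in I}|\langle v,u_iu_j\rangle|\Big)^{1/2}.$$

The right side does not depend on $f$, and its expectation is at most $\beta^{-2}\sqrt{2/N}$. Now apply Lemma D.2, average over $i\in I$, and take expectations. By symmetry, for each $i\in I$,

$$\mathbb E\,\mathrm{opt}((1+u_i)v)\ge\Psi(t)-3\alpha-K(\alpha)\,\beta^{-2}\sqrt{2/N}.$$

So for every $a>0$ there is $N(a)$, independent of $n$, with the following property. A move at $i$ lowers the expected optimum by at most $a$ whenever at least $N(a)$ coordinates share the value $t_i$.

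**Combining the moves.** Set $n_L=N(\epsilon)$, and define

$$n_k=n_{k+1}+N\Big(\frac{\epsilon}{L\,n_{k+1}}\Big)\quad(k=L-1,\dots,0),\qquad n=n_0 .$$

Start at $t=0$, where $\Psi(t)=\mathrm{opt}(\bar w)$. Stage $k=0,\dots,L-1$ begins with $n_k$ coordinates at level $k/L$. Raise $n_{k+1}$ of them, one at a time. Each stage costs at most $\epsilon/L$.

After the last stage, $n_L$ coordinates equal one. Swap one of them, say $i$, at a further cost of at most $\epsilon$. We obtain

$$\mathrm{opt}(\bar w)-2\epsilon\le\mathbb E\,\mathrm{opt}\Big(w_i\prod_{k\ne i}r_k\Big)\le\mathbb E\,\mathrm{opt}(w_i).$$

The last step is Jensen's inequality conditional on $w_i$. It applies because $\mathrm{opt}$ is concave and the product has mean one at every point. ∎

### D.4 Proof of Proposition 5.2

Let $\epsilon<1$. It suffices to find a list with accuracy $4\epsilon$ for weights with values in $[\epsilon,1]$. Replacing a general $w$ by $\max\{w,\epsilon\}$ then gives accuracy $5\epsilon$, and we rescale.

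Take $\zeta$ from Lemma D.3 with $\beta=\epsilon$. Choose an integer $m$ with $10/\sqrt m\le\min\{\zeta,\epsilon\}$. By Ramsey's theorem, there is $M$ such that every coloring of the pairs from $\{1,\dots,M\}$ with $m+1$ colors has a monochromatic set of size $2m$. We claim that $K=2^M$ suffices.

Suppose it fails for some $\mu$. Choose weights $w_1,\dots,w_M$ recursively, as follows. For each nonempty set $S$ of indices already chosen, let $\bar w_S$ be the mean of their weights, and fix $f_S\in\mathcal H$ with

$$\langle\bar w_S,\ell_{f_S}\rangle\le\mathrm{opt}(\bar w_S)+\epsilon.$$

There are fewer than $2^M$ such hypotheses. So we can choose $w_i$, with values in $[\epsilon,1]$, such that

$$\langle w_i,\ell_{f_S}\rangle>\mathrm{opt}(w_i)+4\epsilon\qquad\text{for all nonempty }S\subseteq\{1,\dots,i-1\}.\tag{6}$$

Color the pair $\{i,j\}$ by $\lfloor m\langle w_i,w_j\rangle\rfloor$. We obtain $2m$ indices whose pairwise inner products lie in an interval $[b,b+1/m]$, with $b\in[0,1]$. For coefficients on these indices with $\sum_ia_i=0$ and $|a_i|\le2/m$,

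$$\Big\|\sum_ia_iw_i\Big\|^2=\sum_{i,j}a_ia_j\big(\langle w_i,w_j\rangle-b\big)\le\frac8m+\frac{16}m<\frac{25}m .\tag{7}$$

Let $S$ be the first $m$ of these indices, and $S'$ the last $m$. By (7), $\|\bar w_S-\bar w_{S'}\|\le5/\sqrt m$.

Inequality (7) also applies to $\frac1m\sum_{i\in S'}\chi_i(w_i-\bar w_{S'})$ for any signs $\chi_i$. Hence $w_i$, for a uniformly random $i\in S'$, is $\zeta$-diffuse. Lemma D.3 and (6) now give

$$\mathrm{opt}(\bar w_{S'})+2\epsilon\ \le\ \frac1m\sum_{i\in S'}\mathrm{opt}(w_i)+4\epsilon\ <\ \langle\bar w_{S'},\ell_{f_S}\rangle\ \le\ \mathrm{opt}(\bar w_{S'})+\epsilon+\frac{10}{\sqrt m}.$$

This contradicts the choice of $m$. ∎

### D.5 Proof of Theorem 5.1

Assume $q<p$, so that $p>1$. Fix $\gamma\in(0,1)$, and a grid $Y\supseteq\{0,\frac12,1\}$ of mesh at most $\gamma/q$. Given $\mu$, let $\mathcal F$ be the list of Proposition 5.2 with accuracy $\gamma^2/|Y|$.

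Let $\mathcal D$ have marginal $\mu$ and labels in $Y$, with density $v\le|Y|$. For any $h\in\mathcal H$, put

$$\omega=\frac qp\,(\ell_h+\gamma)^{q/p-1}\le\frac1\gamma .$$

The weight $\gamma\omega v/|Y|$ has values in $[0,1]$. So some $f\in\mathcal F$ satisfies $\mathbb E_{\mathcal D}[\omega(\ell_f-\ell_h)]\le\gamma$.

The concave function $a\mapsto a^{q/p}$ lies below its tangent at $\ell_h+\gamma$. Together with subadditivity, this gives

$$\ell_f^{q/p}\le\ell_h^{q/p}+\gamma^{q/p}+\omega(\ell_f-\ell_h).$$

Hence $\mathrm{Err}_q(f;\mathcal D)\le\mathrm{Err}_q(h;\mathcal D)+\gamma^{q/p}+\gamma$.

Rounding arbitrary labels to $Y$ costs at most a further $2\gamma$. Thus $\mathcal F$ contains a $(\gamma^{q/p}+3\gamma)$-optimal hypothesis at $q$ for every distribution with marginal $\mu$, and its size is bounded independently of $\mu$. Since $\gamma$ is arbitrary, Lemma D.1 at the exponent $q$ completes the proof. ∎
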